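# An Elementary Proof of the Robinson Stability of a Stationary Point Set Map under Total Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huyen, Yao, and Yen used coderivative estimates to obtain three sufficient conditions for the Robinson stability of the stationary point set map of a smooth parametric program with one inequality constraint. We prove their theorem from the classical implicit function theorem and the intermediate value theorem. One argument covers the three cases: the Lagrange equation defines a curve, and the complementarity function increases strictly along it. For indefinite quadratic programs, the condition behind this argument is also necessary. We compare the proof with the one available through strong regularity.

## 1 Introduction

A basic question about a smooth optimization problem is whether a point that almost satisfies the first-order optimality condition lies near a stationary point. Robinson stability means that it does, with a linear error bound that is uniform under small perturbations of the data.

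This paper gives an elementary proof of the Robinson stability theorem of Huyen, Yao, and Yen [2, Theorem 3.1]. The theorem concerns problems with one inequality constraint, in which both the objective function and the constraint are perturbed.

The proof in [2] combines the second-order subdifferential estimates of Levy and Mordukhovich [3], the computations in the companion paper [1], and an implicit multifunction theorem of Yen and Yao [4]. It treats separately an inactive constraint, an active constraint with a positive multiplier, and an active constraint with a zero multiplier. Another proof can be assembled from [2, Sect. 5] and Robinson's implicit function theorem for generalized equations [5]. Our proof uses none of these results. It reduces the problem to finding the zero of an increasing function of one real variable.

The devices we use are classical. Fiacco [6] applied the implicit function theorem to optimality systems under strict complementarity. Our reduction is of Lyapunov–Schmidt type, with the parametrization used in Keller's continuation method [7]. A related scalar equation is familiar from the trust-region subproblem [8]. Background on Robinson stability can be found in [1, Sect. 1].

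Section 2 describes the problem and the hypotheses of the theorem. Section 3 contains the proof. Quadratic programs are discussed in Section 4, and the approach through strong regularity in Section 5. Section 6 concludes the paper.

## 2 Preliminaries

All spaces carry the Euclidean norm. We write $B(x,\rho)$ for an open ball, $a^\perp$ for the set of vectors orthogonal to $a$, and $d(x,\Omega)$ for the distance from $x$ to $\Omega$, with $d(x,\emptyset)=+\infty$. The limiting normal cone to $\Omega$ at $x$ is $N_\Omega(x)$; it is empty if $x\notin\Omega$.

We use the classical implicit function theorem in the following form [9, Theorem 1B.1]. If $\Phi$ is a $C^1$ map, $\Phi(\bar z,\bar q)=0$, and $\nabla_z\Phi(\bar z,\bar q)$ is invertible, then $\bar z$ has a neighborhood $Z$ such that, for every $q$ near $\bar q$, the equation $\Phi(z,q)=0$ has exactly one solution in $Z$. This solution is a $C^1$ function of $q$.

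Given $C^2$ functions $f_0,F:\mathbb R^n\times\mathbb R^d\to\mathbb R$, consider the problem

$$
(P_w)\qquad \text{minimize } f_0(x,w)\quad\text{over}\quad C(w):=\{x\in\mathbb R^n\mid F(x,w)\le 0\}.
$$

Its stationary point set $S(w)$ is defined by

$$
\widetilde M(x,w):=\nabla_xf_0(x,w)+N_{C(w)}(x),\qquad S(w):=\{x\mid 0\in\widetilde M(x,w)\}.
$$

Fix $\bar w$ and $\bar x\in S(\bar w)$. The map $S$ has the *Robinson stability* at $\omega_0:=(\bar x,\bar w,0)$ if, for some $r,\gamma>0$ and some neighborhoods $U$ of $\bar x$ and $V$ of $\bar w$,

$$
d(x,S(w))\le r\,d(0,\widetilde M(x,w))\quad\text{whenever }(x,w)\in U\times V\text{ and } d(0,\widetilde M(x,w))<\gamma. \tag{1}
$$

It is *locally Lipschitz-like* around $(\bar w,\bar x)$ if, for some such $r,U,V$, one has $d(x,S(w))\le r\|w-w'\|$ for all $w,w'\in V$ and $x\in S(w')\cap U$.

As in [2], the Mangasarian–Fromovitz constraint qualification is a standing assumption:

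$$
F(\bar x,\bar w)=0\ \Longrightarrow\ \nabla_xF(\bar x,\bar w)\ne0. \tag{MFCQ}
$$

Choose a neighborhood $\mathcal O$ of $(\bar x,\bar w)$ on which $F<0$ if $F(\bar x,\bar w)<0$, and on which $\nabla_xF\neq0$ otherwise. For $(x,w)\in\mathcal O$, the cone $N_{C(w)}(x)$ is $\{0\}$ if $F(x,w)<0$. It is the outward normal ray $\mathbb R_+\nabla_xF(x,w)$ if $F(x,w)=0$; see [10, Exercise 6.7]. Put $\mathcal L(x,\mu,w):=f_0(x,w)+\mu F(x,w)$. Then, for $(x,w)\in\mathcal O$, *the inclusion $v\in\widetilde M(x,w)$ holds if and only if some $\mu\in\mathbb R$ satisfies*

$$
\nabla_x\mathcal L(x,\mu,w)=v,\qquad \min\{\mu,-F(x,w)\}=0. \tag{2}
$$

The multiplier in (2) is

$$
\mu=0\ \text{ if }F(\bar x,\bar w)<0,\qquad
\mu=\frac{\langle v-\nabla_xf_0(x,w),\nabla_xF(x,w)\rangle}{\|\nabla_xF(x,w)\|^2}\ \text{ otherwise}. \tag{3}
$$

In either case it is given by a $C^1$ function of $(x,w,v)$. Its value $\lambda$ at $\omega_0$ is the Lagrange multiplier of $\bar x$. Set

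$$
H:=\nabla^2_{xx}\mathcal L(\bar x,\lambda,\bar w),\qquad a:=\nabla_xF(\bar x,\bar w),
$$

$$
A_1:=[\,H\ \ a\,]\in\mathbb R^{n\times(n+1)},\qquad
A_2:=[\,\nabla^2_{wx}\mathcal L(\bar x,\lambda,\bar w)\ \ \nabla_wF(\bar x,\bar w)\,]\in\mathbb R^{d\times(n+1)},
$$

$$
\Delta_1:=\{(u,\sigma)\in\mathbb R^n\times\mathbb R\mid\langle a,u\rangle>0,\ \sigma\ge0\},\qquad
\Delta_2:=\{u\in\mathbb R^n\mid\langle a,u\rangle<0\}.
$$

When $\lambda=0$, we have $H=\nabla^2_{xx}f_0(\bar x,\bar w)$, and $A_1,A_2$ are the matrices called $A_1',A_2'$ in [2]. The three alternative hypotheses of [2, Theorem 3.1] are the following.

**(a)** $F(\bar x,\bar w)<0$ and $\ker H=\{0\}$.

**(b)** $F(\bar x,\bar w)=0$, $\lambda>0$, and $\ker A_1\cap(a^\perp\times\mathbb R)=\{0\}$.

**(c)** $F(\bar x,\bar w)=0$, $\lambda=0$, and

- (c1) $\ker A_1\cap\ker A_2=\{0\}$,
- (c2) $\ker A_1\cap(a^\perp\times\mathbb R)\subset\ker A_2$,
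- (c3) $\ker A_1\cap\Delta_1\subset\ker A_2$,
- (c4) $\ker H\cap\Delta_2\subset\ker\nabla^2_{wx}f_0(\bar x,\bar w)$.

## 3 The Robinson Stability of the Stationary Point Set Map

First, we check that each of (a), (b), and (c) implies the following tangent condition.

> **(T)** The kernel of $A_1$ is a line, spanned by a vector $e=(u,\sigma)$ such that $\sigma>0$ if $\lambda=0$, and $\langle a,u\rangle<0$ if $F(\bar x,\bar w)=0$.

Under (a), take $e=(-H^{-1}a,1)$. Under (b), or under (c1) and (c2), the linear functional $(u,\sigma)\mapsto\langle a,u\rangle$ is injective on $\ker A_1$. This kernel is nonzero, since $A_1$ has more columns than rows. It is therefore a line, spanned by some $e=(u,\sigma)$ with $\langle a,u\rangle<0$. Under (c) we also have $\sigma>0$: otherwise $-e\in\ker A_1\cap\Delta_1$, and (c3) and (c1) would give $e=0$.

From now on we assume only (T), with $\|e\|=1$.

Next, we solve the first equation in (2). Write $z=(x,\mu)$, $\bar z=(\bar x,\lambda)$, $p=(w,v)$, and $\bar p=(\bar w,0)$. Consider the system

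$$
\nabla_x\mathcal L(x,\mu,w)=v,\qquad\langle e,z-\bar z\rangle=t. \tag{4}
$$

Its Jacobian in $z$ at the solution $(z,t,p)=(\bar z,0,\bar p)$ is $A_1$ with the row $e^T$ appended. This matrix is invertible because $\ker A_1=\mathbb Re$. So, for $(t,p)$ near $(0,\bar p)$, system (4) has a unique solution $(X(t,p),\Lambda(t,p))$ in a fixed neighborhood $Z$ of $\bar z$, and this solution is of class $C^1$. By (4), its $t$-derivative $\dot z$ at $(0,\bar p)$ satisfies $A_1\dot z=0$ and $\langle e,\dot z\rangle=1$. Hence $\dot z=e$.

Along this curve, the second equation in (2) reads $\varphi(t,p)=0$, where

$$
\varphi(t,p):=\min\{\Lambda(t,p),\,-F(X(t,p),w)\}.
$$

At $(0,\bar p)$, the two entries of the minimum have the values $\lambda$ and $-F(\bar x,\bar w)$, the smaller of which is $0$. Their $t$-derivatives there are $\sigma$ and $-\langle a,u\rangle$. An entry with a positive value does not affect the minimum near $(0,\bar p)$. *An entry with the value zero has a positive $t$-derivative, by* (T).

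By continuity of the derivatives, there are $\delta,\kappa>0$ and a ball $P$ centered at $\bar p$ such that

$$
\varphi(t',p)-\varphi(t,p)\ge\kappa(t'-t)\qquad(-\delta\le t\le t'\le\delta,\ p\in P). \tag{5}
$$

Indeed, this inequality holds for each entry that vanishes at $(0,\bar p)$, and it is preserved by taking minima. We choose $\delta$ and $P$ so small that, on $[-\delta,\delta]\times P$, the point $(X(t,p),w)$ stays in $\mathcal O$, and $X$ and $\varphi$ are Lipschitz with a common constant $\ell>0$.

By (5), $\varphi(-\delta,\bar p)<0<\varphi(\delta,\bar p)$. After shrinking $P$, the same signs hold for all $p\in P$. The intermediate value theorem and (5) then show that $\varphi(\cdot,p)$ has exactly one zero $\tau(p)$ in $[-\delta,\delta]$. For $p,p'\in P$, inequality (5) gives

$$
\kappa|\tau(p)-\tau(p')|\le|\varphi(\tau(p),p')|=|\varphi(\tau(p),p')-\varphi(\tau(p),p)|\le\ell\|p-p'\|.
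$$

Thus *the map $s(p):=X(\tau(p),p)$ is Lipschitz on $P$ with constant $r:=\ell(1+\ell/\kappa)$.* By (2), it satisfies $v\in\widetilde M(s(w,v),w)$. In particular, $s(w,0)\in S(w)$.

Finally, let $v\in\widetilde M(x,w)$, with multiplier $\mu$, where $x\in U$, $w\in V$, and $\|v\|<\gamma$. If the neighborhoods $U$ of $\bar x$ and $V$ of $\bar w$ and the number $\gamma>0$ are small enough, then $U\times V\subset\mathcal O$ and $V\times B(0,\gamma)\subset P$, and (3) ensures that

$$
z=(x,\mu)\in Z,\qquad t:=\langle e,z-\bar z\rangle\in[-\delta,\delta].
$$

Uniqueness in (4) gives $z=(X(t,p),\Lambda(t,p))$, and (2) gives $\varphi(t,p)=0$. Hence $t=\tau(p)$ and $x=s(w,v)$. Consequently,

$$
d(x,S(w))\le\|s(w,v)-s(w,0)\|\le r\|v\|. \tag{6}
$$

Taking the infimum over $v\in\widetilde M(x,w)\cap B(0,\gamma)$ yields (1). We have proved the following theorem, which contains [2, Theorem 3.1].

**Theorem 3.1.** *Let $f_0$ and $F$ be $C^2$ functions, let $\bar x\in S(\bar w)$, and assume* (MFCQ). *If one of* (a), (b), (c) *holds, or more generally if* (T) *holds, then $S$ has the Robinson stability at $\omega_0=(\bar x,\bar w,0)$.*

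**Remark 3.1.** Taking $v=0$ in the last step shows that $s(\bar w,0)=\bar x$ and that $S(w)\cap U=\{s(w,0)\}$ for $w$ near $\bar w$. Thus, under (T), the map $S$ has a Lipschitz continuous single-valued localization. In particular, it is locally Lipschitz-like around $(\bar w,\bar x)$.

**Remark 3.2.** Condition (c4) was not used. Moreover, (T) can hold when (c1) fails. For example, let $n=d=1$, $f_0=\frac12(x-w)^2$, $F=x-w$, and $\bar x=\bar w=0$. Then $\lambda=0$ and $A_1=-A_2=[\,1\ \ 1\,]$, so (c1) fails, while (T) holds with $e=(-1,1)$.

## 4 Applications to Quadratic Programming

We now show that (T) cannot be weakened for the quadratic programs of [2, Sect. 4]. Let $w=(D,c,A,b,\alpha)$, where $D$ and $A$ are symmetric matrices, and let

$$
f_0(x,w)=\tfrac12x^TDx+c^Tx,\qquad F(x,w)=\tfrac12x^TAx+b^Tx+\alpha .
$$

Then $H=\bar D+\lambda\bar A$ and $a=\bar A\bar x+\bar b$.

Suppose that $S$ has the Robinson stability at $\omega_0$ or is locally Lipschitz-like around $(\bar w,\bar x)$. Fix $(u,\sigma)\in\ker A_1$. For small $\varepsilon>0$, obtain $w_\varepsilon$ from $\bar w$ by replacing $\bar c$ with $\bar c+\varepsilon u$. Since $\varepsilon u\in\widetilde M(\bar x,w_\varepsilon)$, either property provides $x_\varepsilon\in S(w_\varepsilon)$ with $\|x_\varepsilon-\bar x\|=O(\varepsilon)$. By (3), the corresponding multipliers satisfy $|\mu_\varepsilon-\lambda|=O(\varepsilon)$.

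Let $(h,\nu)$ be a cluster point of $\varepsilon^{-1}(x_\varepsilon-\bar x,\mu_\varepsilon-\lambda)$ as $\varepsilon\downarrow0$. The first equation in (2) gives $Hh+\nu a=-u$. Since $H$ is symmetric and $Hu=-\sigma a$, taking the scalar product with $u$ yields

$$
\|u\|^2=\sigma\langle a,h\rangle-\nu\langle a,u\rangle. \tag{7}
$$

First, let $F(\bar x,\bar w)<0$. Then $\nu=0$, so $\sigma=0$ forces $u=0$ by (7). This is (a).

Next, let $\lambda>0$. Then $\mu_\varepsilon>0$ and $F(x_\varepsilon,\bar w)=0$ for small $\varepsilon$, so $\langle a,h\rangle=0$. If $\langle a,u\rangle=0$, then (7) gives $u=0$, and $\sigma=0$ follows from $a\ne0$. This is (b).

Finally, let $F(\bar x,\bar w)=\lambda=0$. From $\mu_\varepsilon\ge0$ and $F(x_\varepsilon,\bar w)\le0$ we get $\nu\ge0$ and $\langle a,h\rangle\le0$. If $\sigma\ge0$ and $\langle a,u\rangle\ge0$, then (7) gives $u=0$, and again $\sigma=0$. Applying this to $\pm(u,\sigma)$ shows that $\sigma\langle a,u\rangle<0$ for every nonzero $(u,\sigma)\in\ker A_1$. Hence the functional $(u,\sigma)\mapsto\sigma$ is injective on $\ker A_1$. The kernel is therefore a line, and its element with $\sigma=1$ satisfies (T).

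So (T) holds in all three cases. Together with Theorem 3.1 and Remark 3.1, this proves the next result.

**Theorem 4.1.** *For the above quadratic program, under* (MFCQ), *the following are equivalent:*

1. *$S$ has the Robinson stability at $\omega_0$;*
2. *$S$ is locally Lipschitz-like around $(\bar w,\bar x)$;*
3. *condition* (T) *holds.*

The equivalence of the last two statements was obtained in [2, Theorem 4.1] when $F(\bar x,\bar w)<0$ or $\lambda>0$. It is in line with the equivalence of the Lipschitz-like property and strong regularity, proved by Dontchev and Rockafellar [11] for variational inequalities over polyhedral convex sets. See [12, 13] for recent extensions of that result.

## 5 Comparison with Another Approach

The closest earlier argument is in [2, Sects. 5 and 6]. There, the matrix $A_2$ is eliminated from (c1)–(c3), an observation that we also used at the start of Section 3. These conditions are then converted into

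$$
\det H\ne0,\qquad a^TH^{-1}a>0 .
$$

From this, or from (b), the strong regularity of the optimality system is deduced by the critical face criterion of [11]. Robinson's theorem [5, Theorem 2.1] then gives a Lipschitz continuous single-valued localization of $S$.

If Robinson's theorem is applied with the parameter $(w,v)$ in place of $w$, it produces our map $s$, and (6) completes a proof of Theorem 3.1. The enlarged parameter is standard, and it appears in [1, Remark 3.3] for case (a). Thus the existence of $s$ is a consequence of known theory; what we contribute is its direct construction.

That route can be shortened by using the Schur complement criterion in [5, Sect. 3] instead of critical faces. One can also treat the optimality system as a Lipschitz equation and use Clarke's generalized Jacobian, following Jongen, Klatte, and Tammer [14]. Each variant needs a regularity criterion for a nonsmooth system and an implicit function theorem for such systems. In Section 3 the only system inverted is the smooth system (4), and all the nonsmoothness is handled by the scalar inequality (5).

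The conclusion of [2] asks whether the localizations in its Propositions 5.1 and 5.2 imply the Robinson stability. The hypotheses of these propositions are (b) and, respectively, (c) without (c4). Both imply (T), so the Robinson stability does hold under them. The existence of a Lipschitz continuous single-valued localization is not enough on its own.

**Example 5.1.** Let $n=2$ and $d=1$, fix any $\lambda\ge0$, and put

$$
f_0(x,w)=x_1^4+\tfrac12x_2^2-\lambda x_2,\qquad F(x,w)=x_2-w .
$$

Then $S(w)=\{(0,\min\{\lambda,w\})\}$ is single-valued and Lipschitz. At $\bar x=(0,0)$ and $\bar w=0$, the constraint is active, (MFCQ) holds, and the multiplier is $\lambda$. For $x=(\varepsilon,0)$ with $\varepsilon>0$, however,

$$
d(x,S(0))=\varepsilon,\qquad d(0,\widetilde M(x,0))=4\varepsilon^3 .
$$

Hence (1) fails.

## 6 Conclusions

The three hypotheses of the theorem of Huyen, Yao, and Yen have a common consequence: the Lagrange equation defines a curve along which $\min\{\mu,-F\}$ increases at a positive rate. The Robinson stability follows from this by elementary calculus. For quadratic programs under total perturbations, the tangent condition (T) characterizes the Robinson stability.

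The argument depends on there being one constraint. With several constraints, the reduced complementarity problem has several variables, and the intermediate value theorem no longer suffices.

## References

1. Huyen, D.T.K., Yao, J.-C., Yen, N.D.: Sensitivity analysis of a stationary point set map under total perturbations. Part 1: Lipschitzian stability. arXiv:1811.05144 (2018)
2. Huyen, D.T.K., Yao, J.-C., Yen, N.D.: Sensitivity analysis of a stationary point set map under total perturbations. Part 2: Robinson stability. arXiv:1811.05131 (2018)
3. Levy, A.B., Mordukhovich, B.S.: Coderivatives in parametric optimization. Math. Program. 99, 311–327 (2004)
4. Yen, N.D., Yao, J.-C.: Point-based sufficient conditions for metric regularity of implicit multifunctions. Nonlinear Anal. 70, 2806–2815 (2009)
5. Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. 5, 43–62 (1980)
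6. Fiacco, A.V.: Sensitivity analysis for nonlinear programming using penalty methods. Math. Program. 10, 287–311 (1976)
7. Keller, H.B.: Numerical solution of bifurcation and nonlinear eigenvalue problems. In: Rabinowitz, P.H. (ed.) Applications of Bifurcation Theory, pp. 359–384. Academic Press, New York (1977)
8. Moré, J.J., Sorensen, D.C.: Computing a trust region step. SIAM J. Sci. Stat. Comput. 4, 553–572 (1983)
9. Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings. Springer, New York (2009)
10. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
11. Dontchev, A.L., Rockafellar, R.T.: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. 6, 1087–1105 (1996)
12. Ma, J., Sun, D.: The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194 (2025)
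13. Gfrerer, H., Outrata, J.V.: Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684 (2026)
14. Jongen, H.Th., Klatte, D., Tammer, K.: Implicit functions and sensitivity of stationary points. Math. Program. 49, 123–138 (1990)
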